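# Sharp thresholds for quadratic convergence of the optimal partition method in nondegenerate second-order conic optimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Mohammad-Nezhad and Terlaky obtained quadratic convergence for second-order conic optimization without strict complementarity by applying Newton's method, from a central solution, to a system built from the optimal partition. We determine how small the barrier parameter must be for this method to be guaranteed to work. Assume primal and dual nondegeneracy and a known partition, and let $K$ be the Lipschitz modulus of the optimal solution. Fix the number of cones (at least five) and the scale of the solution. Then the worst-case threshold is of order $K^{-1}$ when the sets $\mathcal T_2$ and $\mathcal T_3$ of the partition are empty, $K^{-5/3}$ when only $\mathcal T_2$ is required to be empty, and $K^{-2}$ in general. Each exponent is established by a convergence theorem and a matching example. We also construct problems whose partition is visible at an inverse polynomial barrier parameter, while the threshold is doubly exponentially small.

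**KEYWORDS**
Second-order conic optimization; optimal partition; Newton's method; error bounds; lower bounds

**AMS CLASSIFICATION**
90C51, 90C25, 90C31

## 1. Introduction

Let $\mathcal L$ be the product of $p$ second-order cones $\{x^i\in\mathbb R^{n_i}\mid x^i_1\ge\|x^i_{2:n_i}\|\}$, of total dimension $\bar n$. We study the pair of second-order conic optimization (SOCO) problems

$$\min\{c^Tx\mid Ax=b,\ x\in\mathcal L\},\qquad \max\{b^Ty\mid A^Ty+s=c,\ s\in\mathcal L\}.$$

When strict complementarity fails, the Jacobian of the usual optimality conditions is singular at the optimum. Under nondegeneracy, semismooth and smoothing methods restore local quadratic convergence [3, 7]. More recently, a higher-order interior point method for semidefinite optimization was shown to converge superlinearly under a regularity condition on its predictors [10].

Mohammad-Nezhad and Terlaky [11] took a different route. They use the optimal partition $(\mathcal B,\mathcal N,\mathcal R,\mathcal T_1,\mathcal T_2,\mathcal T_3)$ of [2, 15] to form a polynomial system $G=0$, and start Newton's method at a central solution with barrier parameter $\mu$. A reformulation of this kind also serves their parametric analysis [12]. Given the partition, Theorem 3.9 of [11] guarantees quadratic convergence for a nondegenerate problem if

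$$\mu<\min\Big\{\frac1p\Big(4\sqrt2\,\beta_1\kappa\Big(\sqrt3+\frac{2p\sqrt{|\mathcal R|}}{\sigma_2}\Big(1+\frac{2\sigma_3}{\sigma_2}\Big)\Big)\Big)^{-1/\gamma},\ \tilde\mu\Big\}.\tag{1}$$

Here $\beta_1$ bounds the norm of the inverse Jacobian of $G$ at the optimum, $\sigma_2,\sigma_3$ measure the size of the solution, $\kappa,\gamma$ come from a Hölderian error bound, and $\tilde\mu$ is an identification threshold. Remark 4 of [11] reads (1) as a sign that quadratic convergence is harder to attain without strict complementarity. Deciding this requires lower bounds, and we know of none for this method.

Our goal is to find the true threshold. Let $\mu_N$ be the supremum of all $\bar\mu$ such that the method is well defined and converges to the optimum for every $\mu<\bar\mu$. Let $K$ be the Lipschitz modulus of the optimal solution, and let $\sigma$ measure its smallest positive eigenvalue; both are defined in Section 2. For primal and dual nondegenerate problems we prove the following, up to absolute constants.

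| Class of problems | $\mu_N$ is always at least | $\mu_N$ can be as small as |
|---|---|---|
| $\mathcal T_2=\mathcal T_3=\emptyset$ | $\sigma^2/(pK)$ | $\sigma^2/(pK)$, for $p\ge3$ |
| $\mathcal T_2=\emptyset$ | $\sigma^2/(pK)^{5/3}$ | $\sigma^2/K^{5/3}$, for $p\ge5$ |
| no restriction | $\sigma^2/(pK^2)$ | $\sigma^2/(pK^2)$, for $p\ge3$ |

The exponent $1$ is also sharp under strict complementarity. Thus allowing $\mathcal T_1$ does not change the exponent, whereas further allowing $\mathcal T_3$ or $\mathcal T_2$ raises it, by different amounts.

The examples concern the method of [11], not arbitrary algorithms. In the first, the method fails for every $\mu$ above the stated level. In the other two we prove a breakdown at one value of $\mu$, which suffices to limit any guarantee of the form (1).

Section 2 proves a global error bound with explicit constants and uses it to identify all six sets of the partition. Section 3 proves the convergence theorem, and Section 4 gives the matching examples. Section 5 treats strict complementarity, replaces the first term of (1) by a constant times $\sigma_2^2/(p\beta_1)$, and gives the doubly exponential example. Section 6 concludes.

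Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $R_i:=\operatorname{diag}(1,-1,\dots,-1)$ has order $n_i$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants only, and "sufficiently small" means below a positive absolute constant.

## 2. Preliminaries

We work under the assumptions of [11].

**Assumption 1.** The matrix $A$ has full row rank, and both problems are strictly feasible.

**Assumption 2.** The primal and dual nondegeneracy conditions hold.

The optimal solution $(x^*;y^*;s^*)$ is then unique [1]. For each $\mu>0$, the central solution is the unique strictly feasible point such that

$$x^i=\lambda_iR_is^i,\qquad (x^i)^Ts^i=\mu,\qquad \lambda_i:=x^i_1/s^i_1,\qquad i=1,\dots,p.\tag{2}$$

Its dual part minimizes $-b^Ty-\frac\mu2\sum_i\log\big((s^i)^TR_is^i\big)$. Since $x-x^*$ and $s-s^*$ are orthogonal,

$$x^Ts^*+s^Tx^*=p\mu.\tag{3}$$

### 2.1. The optimal partition and adapted coordinates

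The eigenvalues of a block $x^i$ are $x^i_1\pm\|x^i_{2:n_i}\|$. An index $i$ belongs to $\mathcal B,\mathcal N,\mathcal R,\mathcal T_1,\mathcal T_2$ or $\mathcal T_3$ according as the numbers of positive eigenvalues of $(x^{*i},s^{*i})$ are

$$(2,0),\quad(0,2),\quad(1,1),\quad(0,0),\quad(1,0)\quad\text{or}\quad(0,1).$$

Strict complementarity means that $\mathcal T:=\mathcal T_1\cup\mathcal T_2\cup\mathcal T_3$ is empty. We assume $\mathcal R\neq\emptyset$, since otherwise $G$ is affine.

For $i\in\mathcal R\cup\mathcal T_2\cup\mathcal T_3$, choose orthonormal coordinates $x^i=(x^i_+,x^i_\circ,x^i_-)\in\mathbb R\times\mathbb R^{n_i-2}\times\mathbb R$ in which the cone is $\{2x_+x_-\ge\|x_\circ\|^2,\ x_\pm\ge0\}$ and

$$R_is^i=(s^i_-,-s^i_\circ,s^i_+),\qquad x^{*i}=(\alpha_i,0,0),\qquad s^{*i}=(0,0,\rho_i).$$

Thus $\rho_i=0$ on $\mathcal T_2$ and $\alpha_i=0$ on $\mathcal T_3$. Let $\sigma$ be the least of the following numbers:

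- the nonzero $\alpha_i$ and $\rho_i$;
- the eigenvalues of $x^{*i}$ for $i\in\mathcal B$;
- the eigenvalues of $s^{*i}$ for $i\in\mathcal N$.

The number $\sigma_2$ in (1) equals $\sqrt2\min_{i\in\mathcal R}\min\{\alpha_i,\rho_i\}$.

### 2.2. Nondegeneracy and the Lipschitz modulus

In these coordinates the nondegeneracy conditions [11, Theorem 2.4] read as follows.

- **Dual:** no nonzero $h\in\operatorname{Ker}A$ has $h^i=0$ on $\mathcal N$ and $(h^i_\circ,h^i_-)=0$ on $\mathcal R\cup\mathcal T_3$.
- **Primal:** no nonzero $g\in\operatorname{Im}A^T$ has $g^i=0$ on $\mathcal B$ and $(g^i_+,g^i_\circ)=0$ on $\mathcal R\cup\mathcal T_2$.

Let $\mathcal S:=\operatorname{Ker}A\times\operatorname{Im}A^T$, let $\mathcal C:=\{(x;s)\in\mathcal L\times\mathcal L\mid x^Ts=0\}$, and write $z^*=(x^*;s^*)$. Define

$$K:=\limsup_{\substack{z,z'\to z^*\\ z\neq z'\in\mathcal C}}\frac{\|z-z'\|}{\operatorname{dist}(z-z',\mathcal S)}\ \ge1.$$

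A pair $z\in\mathcal C$ is optimal for the data $(b+Au,c+v)$ exactly when $(u;v)\in z-z^*+\mathcal S$. So $K$ is the Lipschitz modulus of the optimal pair as a function of $(u;v)$.

Let $\mathcal D$ be the closed cone of all limits of $(z-z')/t$, where $z,z'\in\mathcal C$ tend to $z^*$ and $t\downarrow0$. Then $K$ is the least constant such that

$$\|\Delta\|\le K\operatorname{dist}(\Delta,\mathcal S)\qquad\text{for all }\Delta=(\Delta x;\Delta s)\in\mathcal D.\tag{4}$$

This use of limiting secants follows Kummer [9].

The Jordan product $x\circ s$ vanishes on $\mathcal C$, so $\Delta x\circ s^*+x^*\circ\Delta s=0$ on $\mathcal D$. Explicitly,

$$\begin{gathered}\Delta s^i=0\ \ (i\in\mathcal B),\qquad \Delta x^i=0\ \ (i\in\mathcal N),\\ \alpha_i\Delta s^i_+=0,\quad \rho_i\Delta x^i_\circ+\alpha_i\Delta s^i_\circ=0,\quad\rho_i\Delta x^i_-=0\ \ (i\in\mathcal R\cup\mathcal T_2\cup\mathcal T_3).\end{gathered}\tag{5}$$

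Also $(\Delta x^i)^T\Delta s^i\le0$ for every $i$, because differences of points of $\mathcal C$ have this property.

Conversely, a solution of (5) lies in $\mathcal D$ provided that

$$\Delta x^i=0\text{ or }\Delta s^i=0\ \ (i\in\mathcal T_1),\qquad \Delta x^i_-\Delta s^i_-=0\ \ (i\in\mathcal T_2),\qquad\Delta x^i_+\Delta s^i_+=0\ \ (i\in\mathcal T_3).\tag{6}$$

To see this, recall that near a strictly complementary pair, $\mathcal C$ is a manifold whose tangent space is given by the corresponding equations (5). Move each $\mathcal T_1$ block slightly into $\mathcal B$ or $\mathcal N$, each $\mathcal T_2$ block into $\mathcal B$ or $\mathcal R$, and each $\mathcal T_3$ block into $\mathcal N$ or $\mathcal R$, according to the alternative in (6). This exhibits $\Delta$ as a limit of tangent vectors, and such limits belong to $\mathcal D$.

The next lemma is a form of a known equivalence [2, 8].

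**Lemma 2.1.** *An optimal pair is primal and dual nondegenerate if and only if $K<\infty$.*

**Proof.** Let $\Delta\in\mathcal D\cap\mathcal S$. The nonpositive numbers $(\Delta x^i)^T\Delta s^i$ sum to zero, so all vanish. By (5), $\Delta x^i_\circ=\Delta s^i_\circ=0$ on $\mathcal R$. Nondegeneracy then gives $\Delta=0$, and $K<\infty$ follows by compactness. Conversely, a vector $h$ or $g$ violating nondegeneracy gives the nonzero element $(h;0)$ or $(0;g)$ of $\mathcal D\cap\mathcal S$. □

### 2.3. An error bound and identification of the partition

Let $P$ be the coordinate projection that keeps the blocks in $\mathcal N$, the coordinates $h^i_-$ for $i\in\mathcal R$, and the coordinates $(h^i_\circ,h^i_-)$ for $i\in\mathcal T_3$. Let $H$ be the diagonal matrix with

$$h^THh=\sum_{i\in\mathcal R}\frac{\rho_i}{\alpha_i}\|h^i_\circ\|^2.$$

**Lemma 2.2.** *Every $h\in\operatorname{Ker}A$ satisfies $\|h\|\le K\|Ph\|+\sqrt{K\,h^THh}$.*

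**Proof.** By (5) and (6), the $\bar n$-dimensional subspace

$$\mathcal D_0:=\{\Delta\mid P\Delta x=0,\ (I-P)\Delta s=-H\Delta x\}$$

lies in $\mathcal D$. By (4), it is complementary to $\mathcal S$, and the projection onto it along $\mathcal S$ has norm at most $K$.

For $h\ne0$, put $v=h/\|h\|$ and let $\Delta$ be the projection of $(0;v)$. Then $\Delta x\in\operatorname{Ker}A$ and $\Delta s-v\in\operatorname{Im}A^T$. Hence

$$\Delta x^TH\Delta x=-\Delta x^T\Delta s=-\Delta x^Tv\le K,\qquad \|h\|=h^T\Delta s=(Ph)^T\Delta s-h^TH\Delta x.$$

The Cauchy–Schwarz inequality finishes the proof. □

The lemma has a dual version, obtained by exchanging $x$ with $s$, $+$ with $-$, $\mathcal B$ with $\mathcal N$, and $\mathcal T_2$ with $\mathcal T_3$.

Hölderian error bounds for conic systems go back to [14], and explicit constants under strict complementarity appear in [5]. What matters in the following bound is the power of $K$.

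**Theorem 2.3.** *Under Assumptions 1 and 2, every primal feasible $x$, with $\zeta:=x^Ts^*$, satisfies*

$$\|x-x^*\|\le3\sqrt{K\zeta}+11K^{\nu}\zeta/\sigma,$$

*where $\nu=1$ if $\mathcal T_3=\emptyset$ and $\nu=2$ otherwise. The same holds for dual feasible $s$, with $\zeta:=s^Tx^*$ and with $\mathcal T_2$ in place of $\mathcal T_3$.*

**Proof.** Put $h=x-x^*$ and $\zeta_i=(x^i)^Ts^{*i}$. On $\mathcal N$ we have $\|x^i\|\le\sqrt2\zeta_i/\sigma$. On $\mathcal R\cup\mathcal T_3$ we have

$$x^i_-=\zeta_i/\rho_i,\qquad \|x^i_\circ\|^2\le2(\alpha_i+\|h\|)\zeta_i/\rho_i.$$

Therefore

$$h^THh\le2\zeta+2\zeta\|h\|/\sigma,\qquad\|Ph\|\le\sqrt2\zeta/\sigma+\sqrt{2\zeta\|h\|/\sigma},$$

and the last term is absent if $\mathcal T_3=\emptyset$. Lemma 2.2 gives

$$\|h\|\le\sqrt{2K\zeta}+\sqrt2K\zeta/\sigma+2\sqrt{2K^\nu\zeta\|h\|/\sigma}.$$

The last summand is at most $\|h\|/2+4K^\nu\zeta/\sigma$, which proves the primal bound. The dual bound is symmetric. □

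The separation of $\mathcal T$ into its three parts, which is assumed in [11], now follows.

**Corollary 2.4.** *Let $\nu=1$ if $\mathcal T_2=\mathcal T_3=\emptyset$, and $\nu=2$ otherwise. If $K^\nu p\mu/\sigma^2$ is sufficiently small, then $\|x(\mu)-x^*\|$ and $\|s(\mu)-s^*\|$ are at most $\sigma/5$. Counting the eigenvalues above $\sigma/2$ in each block then identifies all six sets of the partition.*

**Proof.** Apply Theorem 2.3 and (3). Eigenvalues are $\sqrt2$-Lipschitz, and the positive eigenvalues at the optimum are at least $\sigma$. □

## 3. The region of quadratic convergence

Up to notation and the elimination of linearly determined variables, the system $G=0$ of [11] is

$$\begin{gathered}Ax=b,\qquad x^i=0\ \ (i\in\mathcal N\cup\mathcal T_1\cup\mathcal T_3),\\ A^Ty+s=c,\qquad s^i=0\ \ (i\in\mathcal B\cup\mathcal T_2),\\ x^i=\lambda_iR_is^i,\qquad (s^i)^TR_is^i=0\ \ (i\in\mathcal R).\end{gathered}\tag{7}$$

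The variables $(w,z,u,v)$ of [11] are our $(y,s,-x,\lambda/2)$, and the starting point is (2).

The next Newton iterate, marked by a prime, satisfies the linear equations of (7). In each block of $\mathcal R$, with $d:=\lambda'-\lambda$, it also satisfies

$$\begin{gathered}x'_+=\lambda s'_-+d\,s_-,\qquad x'_\circ=-\lambda s'_\circ-d\,s_\circ,\qquad x'_-=\lambda s'_++d\,s_+,\\ s_-s'_+=s_\circ^Ts'_\circ-s_+s'_-+s_+s_--\tfrac12\|s_\circ\|^2.\end{gathered}\tag{8}$$

The first of these equations can be rewritten as

$$s_-(\lambda'-1)=x'_+-s'_-+(\lambda-1)(s_--s'_-).\tag{9}$$

### 3.1. A scaled form of the Newton step

The analysis in [11] uses a Euclidean ball. We instead exploit the affine invariance of Newton's method, in the spirit of [4], and weight the three kinds of coordinates differently. With $\chi:=K/\sigma^2$, substitute for $i\in\mathcal R$

$$x^i\mapsto\Big(\frac{x^i_+}{\alpha_i},\sqrt{\frac{\chi\rho_i}{\alpha_i}}\,x^i_\circ,\chi\rho_ix^i_-\Big),\qquad s^i\mapsto\Big(\chi\alpha_is^i_+,\sqrt{\frac{\chi\alpha_i}{\rho_i}}\,s^i_\circ,\frac{s^i_-}{\rho_i}\Big),\qquad\lambda_i\mapsto\frac{\rho_i\lambda_i}{\alpha_i}.$$

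This preserves the cones, (8) and (9), and multiplies primal-dual inner products by $\chi$. The optimum becomes $x^{*i}=(1,0,0)$, $s^{*i}=(0,0,1)$, $\lambda_i=1$. Inside norms and inner products, symbols such as $x_+$ or $s_\circ$ now collect the scaled coordinates of all blocks in $\mathcal R$.

Call $(h;g)\in\mathcal S$ *admissible* if $h$ vanishes on $\mathcal N\cup\mathcal T_1\cup\mathcal T_3$ and $g$ vanishes on $\mathcal B\cup\mathcal T_2$. The error $(x'-x^*;s'-s^*)$ is admissible.

For an admissible pair, Lemma 2.2 bounds the unscaled norm of $h$ by $\sigma(\|h_-\|_1+\|h_\circ\|)$, and that of $g$ by $\sigma(\|g_+\|_1+\|g_\circ\|)$. Together with $h^Tg=0$, this gives

$$\begin{gathered}\|h_+\|_\infty\le\|h_-\|_1+\|h_\circ\|,\qquad\|g_-\|_\infty\le\|g_+\|_1+\|g_\circ\|,\\ h_+^Tg_++h_\circ^Tg_\circ+h_-^Tg_-=0.\end{gathered}\tag{10}$$

It is classical that a Lagrange–Newton step tolerates inaccurate multipliers [6, Section 12.4]. We need a quantitative version.

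**Lemma 3.1.** *Suppose that $\|s_--1\|_\infty\le1/5$ and $\underline\lambda\le\lambda_i\le\overline\lambda$ for $i\in\mathcal R$, where $0<\underline\lambda\le1\le\overline\lambda$. Put*

$$E^2:=\sum_{i\in\mathcal R}(\lambda_i+\lambda_i^{-1})\big(|s^i_+|+\|s^i_\circ\|^2\big).$$

*If $(\overline\lambda^{1/2}+\underline\lambda^{-1/2})E$ is sufficiently small, then the Newton system is nonsingular and*

$$\|x'_+-1\|_\infty\lesssim\overline\lambda^{1/2}E,\qquad\|s'_--1\|_\infty+\|s'_\circ\|\lesssim\underline\lambda^{-1/2}E,\qquad\|s'_+\|_1\lesssim E^2.$$

**Proof.** Take any solution of the Newton system. Define blockwise $\hat x:=\lambda^{-1/2}x'_\circ$ and $\hat s:=\lambda^{1/2}s'_\circ$, and put

$$B:=\max\{1,\|x'_+\|_\infty,\|s'_-\|_\infty\},\qquad T:=\|x'_-\|_1+\|s'_+\|_1.$$

The first equation of (8) gives $|d_i|\lesssim(1+\lambda_i)B$. Both $1+\lambda_i$ and $(1+\lambda_i)^2/\lambda_i$ are at most $2(\lambda_i+\lambda_i^{-1})$. The other three equations and the Cauchy–Schwarz inequality therefore give

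$$\|\hat x+\hat s\|\lesssim BE,\qquad T\lesssim E\|\hat s\|+BE^2.$$

The orthogonality relation in (10) gives $|\hat x^T\hat s|\le2BT$. Consequently

$$\|\hat x\|^2+\|\hat s\|^2\lesssim B^2E^2+BE\|\hat s\|,$$

so $\|\hat x\|+\|\hat s\|\lesssim BE$ and $T\lesssim BE^2$. The inequalities in (10) now yield

$$\|x'_+-1\|_\infty\lesssim B\overline\lambda^{1/2}E,\qquad\|s'_--1\|_\infty\lesssim B\underline\lambda^{-1/2}E.$$

By the smallness hypothesis, $B\le1+B/2$. Hence $B\le2$, and the estimates follow.

For nonsingularity, take a solution of the homogeneous system. Its primal-dual part $(h;g)$ is admissible and satisfies (8) without the terms $s_+s_--\frac12\|s_\circ\|^2$. The same computation, with $B:=\max\{\|h_+\|_\infty,\|g_-\|_\infty\}$, gives $B\le B/2$. Thus $B=0$, and $d$, $\hat x$, $\hat s$ and $T$ all vanish. Lemma 2.2 gives $h=g=0$, and the $y$-component vanishes because $A$ has full row rank. □

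Measure the error of an iterate by

$$e:=\max\{\|\lambda-1\|_\infty,\ \|s_--1\|_\infty,\ \|s_\circ\|,\ \|s_+\|_1\}.$$

**Lemma 3.2.** *There is an absolute constant $C\ge1$ such that, for sufficiently small $e$, the Newton step is well defined, $e'\le Ce^2$, and the unscaled errors $\|x'-x^*\|$ and $\|s'-s^*\|$ are at most $C\sigma e^2$.*

**Proof.** Since $E^2\lesssim e$, the step is well defined by Lemma 3.1. Let $(h;g)=(x'-x^*;s'-s^*)$. Let $f$ be the largest of the six norms in (10), and put $\delta:=e(e+f)$.

By (9), $\|\lambda'-1\|_\infty\lesssim f+e^2$, and so $\|d\|_\infty\lesssim e+f$. In each block, (8) reads

$$\begin{gathered}h_\circ+g_\circ=-(\lambda-1)g_\circ-d\,s_\circ,\qquad h_-=\lambda g_++d\,s_+,\\ s_-g_+=s_\circ^Tg_\circ+s_+(s_--1-g_-)-\tfrac12\|s_\circ\|^2.\end{gathered}$$

Hence $\|h_\circ+g_\circ\|+\|g_+\|_1+\|h_-\|_1\lesssim\delta$. Orthogonality gives $\|h_\circ\|^2+\|g_\circ\|^2\lesssim\delta^2+f\delta$, and then (10) gives $f\lesssim\delta+\sqrt{f\delta}$.

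It follows that $f\lesssim\delta=e^2+ef$, so $f\lesssim e^2$. This bounds $e'$, and the unscaled errors are at most $2\sigma f$. □

### 3.2. Starting from a central solution

Put $\tau:=\chi p\mu$. By (2) and (3), a central solution satisfies

$$\sum_{i\in\mathcal R}(1+\lambda_i)s^i_+\le\tau,\qquad \chi\mu=\lambda_i\big(2s^i_+s^i_--\|s^i_\circ\|^2\big).$$

If $\|s_--1\|_\infty\le1/5$, these relations imply

$$E^2\le4\tau/\underline\lambda,\qquad\lambda_i\ge\frac1{3p}.\tag{11}$$

Let $e_k$ denote the error after $k$ Newton steps.

**Lemma 3.3.** *If a central solution has $\|x_+-1\|_\infty\le1/5$ and $\|s_--1\|_\infty\le1/5$, and $\tau$ is sufficiently small, then the first two steps are well defined and $e_2\lesssim\sqrt\tau$.*

**Proof.** Here $\lambda_i\in[2/3,3/2]$, so $E\lesssim\sqrt\tau$. Lemma 3.1 and (9) give

$$\|\lambda'-1\|_\infty\le\tfrac18+O(\sqrt\tau),\qquad\|s'_--1\|_\infty\lesssim\sqrt\tau,\qquad E'\lesssim\sqrt\tau.$$

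Apply Lemma 3.1 and (9) once more. This time the last factor in (9) is $O(\sqrt\tau)$, which gives the claim. □

**Theorem 3.4.** *There is an absolute constant $c_0>0$ with the following property. Let Assumptions 1 and 2 hold, let the optimal partition be given, and suppose that one of these conditions holds:*

*(a) $\mathcal T_2=\mathcal T_3=\emptyset$ and $\mu\le c_0\sigma^2/(pK)$;*

*(b) $\mathcal T_2=\emptyset$ and $\mu\le c_0\sigma^2/(pK)^{5/3}$;*

*(c) $\mu\le c_0\sigma^2/(pK^2)$.*

*Then Newton's method for (7), started at (2), is well defined and converges quadratically to the optimum. In the original coordinates,*

$$\max\{\|x^{(k)}-x^*\|,\|s^{(k)}-s^*\|\}\le\sigma\,2^{-2^{k-2}},\qquad k\ge3.$$

**Proof.** It suffices to make $e_2$ sufficiently small, with $Ce_2\le1/2$. Lemma 3.2 then gives $Ce_k\le2^{-2^{k-2}}$ and the displayed bound. The convergence is Q-quadratic because the Jacobian at the limit is nonsingular.

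In cases (a) and (c), apply Corollary 2.4 and Lemma 3.3. In particular, there is an absolute constant $c_1>0$ such that the conclusion holds whenever $K\tau\le c_1$.

In case (b) we may therefore assume $K\tau>c_1$, and the hypothesis says $\tau\le c_0(pK)^{-2/3}$. Since $\mathcal T_2=\emptyset$, Theorem 2.3 gives

$$\|s_--1\|_\infty\lesssim\sqrt\tau,\qquad\|x_+\|_\infty\lesssim1+K\tau\lesssim K\tau.$$

By (11) we can take $\underline\lambda=1/(3p)$ and $\overline\lambda\lesssim K\tau$, and then $E\lesssim\sqrt{p\tau}$. Moreover,

$$(\overline\lambda^{1/2}+\underline\lambda^{-1/2})E\lesssim\overline\lambda\,p\sqrt\tau\lesssim pK\tau^{3/2}\le c_0^{3/2}.$$

So Lemma 3.1 applies, and it gives $\|s_--s'_-\|_\infty\lesssim p\sqrt\tau$. Its other estimates and (9) then yield

$$e_1\lesssim\overline\lambda\,p\sqrt\tau\lesssim c_0^{3/2}.$$

For small $c_0$, Lemma 3.2 makes $e_2$ as small as required. □

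## 4. Matching examples

### 4.1. Common features of the constructions

Fix $0<\varepsilon\le1/32$. Each example is specified by an injective affine parametrization $s=s^*-A^Ty$ of the dual slack, and a vector $x^*\in\mathcal L$ with $(x^*)^Ts^*=0$. We set $c=s^*$ and $b=Ax^*$. The dual problem then minimizes $(x^*)^Ts$, and $(x^*;0;s^*)$ is optimal.

Triples are blocks in the coordinates of Section 2.1, and scalars are one-dimensional cones. A symbol such as $x^1_w$ denotes the entry of $x^1_\circ$ in the position where $w$ occurs in $s^1_\circ$.

In each example we show $K\lesssim\varepsilon^{-2}$. This gives nondegeneracy by Lemma 2.1, and hence uniqueness. Strict feasibility follows as well, since its failure on one side would, by separation, give a ray of optimal solutions on the other.

To estimate $K$, take $\Delta\in\mathcal D$, put $\delta:=\operatorname{dist}(\Delta,\mathcal S)$, and let $(h;g)$ be the nearest point of $\mathcal S$. We use three facts.

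- The vector $h$ satisfies the homogeneous primal constraints. The vector $g$ is the linear part of the parametrization, and we keep the same letters for its parameters.
- The pair $(h;g)$ satisfies (5) up to $O(\delta)$.
- Let $J$ consist of scalar $\mathcal T_1$ blocks, $-$ coordinates of $\mathcal T_2$ blocks, and $+$ coordinates of $\mathcal T_3$ blocks. If $\|M\|\lesssim1$, $M\succeq\theta I$ with $\theta>0$, and $\delta'\ge\delta$, then

$$h_J=Mg_J+O(\delta')\quad\Longrightarrow\quad\|g_J\|\lesssim\delta'/\theta.\tag{12}$$

Indeed, $\Delta x_J=M\Delta s_J+O(\delta')$ and $\Delta x_J^T\Delta s_J\le0$. Implication (12) also holds with $h$ and $g$ exchanged.

Two of the examples fail by the following mechanism.

**Lemma 4.1.** *Let $1\in\mathcal R$. Suppose that the linear equations of (7) force $x^1_+=1$ and force some entry of $x^1_\circ$ to vanish, and that the corresponding entry of $s^1_\circ(\mu)$ is nonzero. If the first step gives $\lambda_1'=0$, then the second Newton system has no solution.*

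**Proof.** In the first step $d_1=-\lambda_1\neq0$, so by (8) that entry of $s^1_\circ$ is unchanged. Since $\lambda_1'=0$, the second step requires $(x^1)''=\lambda_1''R_1(s^1)'$. The distinguished entry forces $\lambda_1''=0$, which contradicts $(x^1_+)''=1$. □

### 4.2. Sharpness of the three exponents

**Theorem 4.2.** *For every $0<\varepsilon\le1/32$ there are problems satisfying Assumptions 1 and 2, with $\sigma=1$ and $K\asymp\varepsilon^{-2}$, of each of the following kinds.*

*(a) For any $p\ge3$: $\mathcal T_2=\mathcal T_3=\emptyset$, and the method fails to converge to the optimum for every $\mu>6\varepsilon^2/(p-2)$.*

*(b) For any $p\ge5$: $\mathcal T_2=\emptyset$ and $\mu_N\le\varepsilon^{10/3}$.*

*(c) For any $p\ge3$: $\mathcal T_3=\emptyset$ and $\mu_N\le2\varepsilon^4/(p-2)$.*

Multiplying $b$ and $c$ by a positive number leaves $K$ unchanged, multiplies $\sigma$ by that number, and multiplies $\mu_N$ by its square. The theorem therefore gives the last column of the table in Section 1.

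In the proofs we only bound $K$ from above. The bound $K\gtrsim\varepsilon^{-2}$ then follows from Theorem 3.4, applied with $p=5$ in case (b).

In (a) and (c), let $\ell:=p-2$ and $a:=\ell^{-1/2}(1,\dots,1)^T\in\mathbb R^\ell$. The last $\ell$ cones are scalar and belong to $\mathcal T_1$. Their slack is $\xi:=\eta+wa$, with parameters $\eta\in\mathbb R^\ell$ and $w\in\mathbb R$, and their primal variable is denoted by $\pi$.

**Proof of (a).** Let $x^{*1}=x^{*2}=(1,0,0)$ and

$$s^1=(t+\varepsilon w,\ (w;\eta),\ 1),\qquad s^2=(t-\varepsilon w,\ \eta,\ 1).$$

Then $\mathcal R=\{1,2\}$, and the primal constraints are

$$x^1_++x^2_+=2,\qquad x^1_\eta+x^2_\eta+\pi=0,\qquad\varepsilon(x^1_+-x^2_+)+x^1_w+a^T\pi=0.$$

*The modulus.* By (5), $t\pm\varepsilon w=O(\delta)$, so $w=O(\delta/\varepsilon)$. Next,

$$\pi=2\eta+O(\delta)=2\xi+O(\delta/\varepsilon),$$

so $\xi,\eta,\pi=O(\delta/\varepsilon)$ by (12). The first and third constraints give $h^1_+=-h^2_+=O(\delta/\varepsilon^2)$. Hence $K\lesssim\varepsilon^{-2}$.

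*The central path.* By symmetry $\eta=\omega a$. Substituting (2) into the constraints gives $\pi=2\eta$ and

$$2\omega=2\varepsilon+\lambda_1(w-2\varepsilon),\qquad\ell\mu=2\omega(\omega+w),$$

where $\omega$ and $\omega+w$ are positive. If $w\le2\varepsilon$, then $\omega\le\varepsilon$ and $\ell\mu\le6\varepsilon^2$. So $w>2\varepsilon$ whenever $\ell\mu>6\varepsilon^2$.

*The iteration.* The difference of the two equations $(s^i)^TR_is^i=0$ is $4\varepsilon w-w^2=0$. Every Newton step therefore satisfies

$$w'=\frac{w^2}{2w-4\varepsilon}.$$

From $w>2\varepsilon$ this recursion converges to $4\varepsilon$, whereas $w=0$ at the optimum. □

**Proof of (b).** It suffices to take $p=5$, since scalar cones with constant slack $1$ affect neither $K$ nor the iteration. Let $x^{*1}=x^{*2}=(1,0,0)$, let the other blocks of $x^*$ vanish, and put

$$s^1=(t_1,r,1-w),\quad s^2=(t_2,\varepsilon(w;q),1),\quad s^3=(\varepsilon^2q-t_1,q,1),\quad s^4=r,\quad s^5=w.$$

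Then $\mathcal R=\{1,2\}$, $\mathcal T_3=\{3\}$ and $\mathcal T_1=\{4,5\}$. The primal constraints are

$$\begin{gathered}x^1_+-x^3_+=1,\qquad x^2_+=1,\qquad x^1_\circ+x^4=0,\\ x^1_-=\varepsilon x^2_w+x^5,\qquad\varepsilon x^2_q+\varepsilon^2x^3_++x^3_\circ=0.\end{gathered}$$

*The modulus.* The constraints and (5) give $t_1,t_2=O(\delta)$ and

$$h^4=r+O(\delta),\qquad h^5=\varepsilon^2w+O(\delta),\qquad g^3_+=\varepsilon^2q+O(\delta)=\varepsilon^2h^3_++O(\delta).$$

By (12), $r$, $w$ and $h^3_+$ are $O(\delta/\varepsilon^2)$. The same then holds for $q$ and all remaining coordinates, so $K\lesssim\varepsilon^{-2}$.

*The central path.* Write $\lambda=\lambda_1$ and $\tau=\mu/\varepsilon^2$. From (2) and the constraints we obtain $\lambda_2=1$ and

$$\lambda r^2=\lambda t_1(1-w)=\mu,\qquad w^2=\tau\,\frac{1-2w}{1-w}.\tag{13}$$

In particular $0<w<1/2$. The third cone forces $t_1\le\varepsilon^2q-q^2/2\le\varepsilon^4/2$. Hence

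$$\lambda\ge2\tau/\varepsilon^2.\tag{14}$$

*The iteration.* If the first Newton system is singular for some $\mu\le\varepsilon^{10/3}$, we are done, so assume that it is not.

The step sets the blocks $x^3,x^4,x^5$ to zero and keeps $\lambda_2'=1$. In block 1 this gives $x'=(1,0,-\varepsilon^2w')$. Eliminating $r'$ and $t_1'$ from (8) with the help of (13), we find that the terms containing $d$ cancel, leaving

$$-\varepsilon^2w'=\frac{\mu}{1-w}\Big(\frac12-\frac{1-w'}{1-w}\Big).$$

This equation and (9) give

$$w'=\frac{\tau(1+w)}{2\big((1-w)^2+\tau\big)}\le3\tau,\qquad(1-w)\lambda'=1-\lambda(w-w').$$

So $\lambda'$ is continuous in $\mu$ and tends to $1$ as $\mu\downarrow0$.

At $\mu=\varepsilon^{10/3}$ we have $\tau=\varepsilon^{4/3}\le1/100$. Then (13) gives $w\ge0.9\sqrt\tau$, so $w-w'\ge\sqrt\tau/2$. By (14),

$$\lambda(w-w')\ge\tau^{3/2}/\varepsilon^2=1,$$

and therefore $\lambda'\le0$. Thus $\lambda'=0$ for some $\mu\le\varepsilon^{10/3}$. Since $r(\mu)>0$, Lemma 4.1 applies. □

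**Proof of (c).** Let $x^{*1}=x^{*2}=(1,0,0)$ and

$$s^1=(t_1,\ (r;\eta),\ 1-w),\qquad s^2=(t_2,\ \varepsilon r+\varepsilon^2w,\ w).$$

Then $\mathcal R=\{1\}$ and $\mathcal T_2=\{2\}$. The primal constraints are

$$x^1_+=x^2_+=1,\qquad x^1_r+\varepsilon x^2_\circ=0,\qquad x^1_\eta+\pi=0,\qquad a^T\pi-x^1_-+\varepsilon^2x^2_\circ+x^2_-=0.$$

*The modulus.* By (5), the quantities $t_1$, $t_2$, $h^1_-$, $\varepsilon r+\varepsilon^2w$, $h^1_r+r$ and $h^1_\eta+\eta$ are all $O(\delta)$. Hence

$$(\pi;h^2_-)=(\eta;\ \varepsilon^2w-a^T\eta)+O(\delta)=M(\xi;w)+O(\delta),$$

where $M$ is the matrix of the quadratic form $\|\xi-wa\|^2+\varepsilon^2w^2$. We have $\frac13\varepsilon^2I\preceq M\preceq3I$, so (12) gives $\xi,w=O(\delta/\varepsilon^2)$. Then $r=O(\delta/\varepsilon)$ and $h^2_\circ=-h^1_r/\varepsilon=O(\delta/\varepsilon^2)$. Thus $K\lesssim\varepsilon^{-2}$.

*The central path.* By symmetry $\eta=\omega a$. Minimizing the dual barrier function over $t_1,t_2,r$ leaves, up to a constant, the convex function

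$$\psi(w)+\frac{\omega^2}{2(1-w)}-\frac\mu2\log\big(w(1-w)\big)-\ell\mu\log(w+\omega),\qquad\psi(w):=\frac{\varepsilon^4w^2}{2\big(w+\varepsilon^2(1-w)\big)}.$$

At $w=1/2$ its stationarity conditions are

$$\ell\mu=\omega(1+2\omega),\qquad2\omega(1-\omega)=\psi'(1/2)=\frac{\varepsilon^4(1+3\varepsilon^2)}{2(1+\varepsilon^2)^2}.$$

The last quantity lies in $(0,\varepsilon^4)$, so the second equation has a root $\omega\in(0,\varepsilon^4)$. The first then defines $\mu_0\le2\varepsilon^4/\ell$ with $w(\mu_0)=1/2$ and $\eta(\mu_0)\ne0$.

*The iteration.* At $\mu_0$, block 1 has $s_-=1/2$ and $\lambda=2$. The step sets $s^2=0$, so $w'=0$ and $x'_+=s'_-=1$. By (9), $\lambda'=0$. The linear equations force $x^1_\eta=0$, and Lemma 4.1 applies. □

**Remark 1.** In (c) we have $p\mu_0\lesssim K^{-2}$, yet $\|s^2(\mu_0)\|>1/2$ while $s^{*2}=0$. So the power $K^2$ cannot be lowered in Theorem 2.3 or in Corollary 2.4.

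## 5. Discussion

### 5.1. Comparison with strict complementarity

Theorem 3.4(a) covers strictly complementary problems, and its exponent cannot be improved for them.

**Example 5.1.** Let $x^{*1}=(1,0,0)$, $x^{*2}=1$, $x^{*3}=0$, and

$$s^1=(t+\varepsilon^2w,\ \varepsilon w,\ 1),\qquad s^2=t-\varepsilon^2w,\qquad s^3=1+w.$$

Here $\mathcal T=\emptyset$ and $\sigma=1$. The primal constraints are

$$x^1_++x^2=2,\qquad\varepsilon^2(x^1_+-x^2)+\varepsilon x^1_\circ+x^3=0.$$

In the notation of Section 4.1, (5) shows that $t$, $\varepsilon^2w$, $\varepsilon h^1_\circ$ and $h^3$ are $O(\delta)$. The constraints then give $K\lesssim\varepsilon^{-2}$.

On the central path,

$$\mu=\varepsilon^2(1+w)\big(2+\lambda_1(w-2)\big),$$

so $w>2$ whenever $\mu>6\varepsilon^2$. Each Newton step gives $w'=w^2/(2w-4)$, and from $w>2$ this converges to $4$ instead of $0$. Hence $\mu_N\lesssim1/K$.

### 5.2. The bound in terms of $\beta_1$

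Our analysis also improves (1) in its own parameters.

**Theorem 5.2.** *Let Assumptions 1 and 2 hold, and let the optimal partition be given. Suppose that $\|x(\mu)-x^*\|$ and $\|s(\mu)-s^*\|$ are at most $\sigma_2/8$, and that $p\mu\beta_1/\sigma_2^2$ is sufficiently small. Then Newton's method for (7), started at (2), converges quadratically to the optimum.*

**Proof.** We show that (10) also holds when the scaling is made with $\chi:=2\beta_1/\sigma_2^2$. Work in unscaled coordinates, fix $j\in\mathcal R$, and put $\lambda_i^*:=\alpha_i/\rho_i$.

Solve the linearization of $G$ at the optimum with a unit right-hand side in the $+$ coordinate of $A_j^Ty+s^j=c^j$. The solution has norm at most $\beta_1$. On $\mathcal R$ its components satisfy $\dot s_+=0$, $\dot x_-=0$ and $\dot x^i_\circ=-\lambda_i^*\dot s^i_\circ$. Every admissible pair therefore satisfies

$$h^j_+=h_\circ^T\dot s_\circ+h_-^T\dot s_-.$$

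Taking $h=\dot x$ shows that $\sum_i\lambda_i^*\|\dot s^i_\circ\|^2\le\beta_1$. Hence

$$|h^j_+|\le\beta_1\|h_-\|+\Big(\beta_1\sum_{i\in\mathcal R}\|h^i_\circ\|^2/\lambda_i^*\Big)^{1/2}.$$

Now place the unit right-hand side in the $-$ coordinate of $x^j=\lambda_jR_js^j$. Then $\dot x_-$ is the $j$th unit vector, and the other two relations are unchanged. Every admissible pair satisfies

$$-g^j_-=g_+^T\dot x_++g_\circ^T\dot x_\circ.$$

Taking $g=-A^T\dot y$ shows that $\sum_i\|\dot x^i_\circ\|^2/\lambda_i^*\le\beta_1$, which gives the dual estimate for $|g^j_-|$.

Since $\alpha_i,\rho_i\ge\sigma_2/\sqrt2$, we obtain (10). The estimates for $e_k$ in Section 3 use the value of $\chi$ only through (10). Lemma 3.3 applies because $\sqrt2/8<1/5$, and the proof of Lemma 3.2 then gives convergence. □

By Lemma 2.2 and (16) of [11], the distance hypothesis holds for $\mu<\tilde\mu$. Thus (1) can be replaced by

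$$\mu<\min\Big\{\frac{c_2\,\sigma_2^2}{p\beta_1},\ \tilde\mu\Big\}$$

with an absolute constant $c_2>0$. For comparison, if $\mathcal T\ne\emptyset$, then Theorem 2.3 of [11] gives $\kappa(p\mu)^\gamma\ge\sqrt{\mu/8}$. In that case (1) requires $\mu<\sigma_2^2/(4p\beta_1)^2$, whatever the values of $\kappa$ and $\gamma$.

### 5.3. Magnitude of the threshold

Section 4.2 of [11] observes that positive eigenvalues of an optimal solution can be doubly exponentially small. We show that $\mu_N$ can be this small even when none of them is. The construction uses the repeated squaring device attributed to Khachiyan; see [13].

**Theorem 5.3.** *For all integers $p\ge5$ and $L\ge3$, there is a problem with $p$ cones of dimension at most four that satisfies Assumptions 1 and 2 and has the following properties.*

*(i) One data entry is $2^{1-L}$, and the others are integers of absolute value at most $4$.*

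*(ii) One scalar block lies in $\mathcal T_1$, all others lie in $\mathcal R$, and $\sigma_2\ge1$. The scalar block satisfies $x^i(\mu)+s^i(\mu)\le5\sqrt{p\mu}$ for all $\mu>0$.*

*(iii) The method fails to converge to the optimum whenever $324\cdot2^{-L2^{p-3}}\le\mu\le(36p)^{-2}$.*

*(iv) $\log_2\beta_1\ge L2^{p-4}-3$.*

**Proof.** Put $\ell:=p-3$ and $a_0:=2^{-L}$. Take as the dual problem

$$\begin{aligned}\min\quad&t+a_1+\dots+a_{\ell-1}+2a_\ell\\ \text{s.t.}\quad&a_j\ge a_{j-1}^2\ \ (j=1,\dots,\ell),\qquad a_\ell\ge w^2,\\&t\ge(w+2a_{\ell-1})^2+\eta^2,\qquad\xi:=\eta+w+a_{\ell-1}\ge0.\end{aligned}$$

A constraint $u\ge\|v\|^2$ is represented by the block $s^i=(1+u;1-u;2v)$ in standard coordinates. This gives (i). A Lagrange multiplier $\phi$ of such a constraint corresponds to $x^i=\frac\phi2R_is^i$.

*The optimum.* Let $a_j^*:=a_0^{2^j}$ and $\varepsilon:=a^*_{\ell-1}$. All constraints are active at $a_j=a^*_j$, $w=-\varepsilon$, $\eta=0$, $t=\varepsilon^2$. This is a KKT point. The last three constraints have multipliers $1,1,0$, and the chain has multipliers

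$$\phi_\ell=1,\qquad\phi_{\ell-1}=1+6\varepsilon,\qquad\phi_j=1+2a_j^*\phi_{j+1}\quad(j<\ell-1).$$

The constraint gradients are linearly independent, which is dual nondegeneracy. In every quadratic block $s^i_1+s^i_2=2$, so a change of $s^i$ parallel to $s^{*i}$ is zero. These blocks determine all variables, which gives primal nondegeneracy. Assumption 1 follows as in Section 4.1, and the multipliers give the partition and $\sigma_2\ge1$.

At a central solution the objective exceeds its minimum by at most $p\mu$. This excess is the sum of the slacks weighted by the optimal multipliers, plus the excess of the convex quadratic Lagrangian. Therefore

$$0\le a_j-a_{j-1}^2\le p\mu,\qquad\eta^2+(w+\varepsilon)^2+(a_{\ell-1}-\varepsilon)^2\le p\mu.\tag{15}$$

The primal variable of the scalar block is $2\eta$, so (ii) follows.

*The starting point.* Let $\mu$ be as in (iii), and put $e:=\max_j|a_j-a_j^*|$. Induction on $j$ in (15) gives $e\le2p\mu\le\sqrt\mu/18$. Since $\varepsilon\le\sqrt\mu/18$, we get $a_{\ell-1}\le\sqrt\mu/9$.

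Let $\phi$ be the multiplier of $a_\ell\ge w^2$ at the central solution. Stationarity in $a_\ell$, $w$ and $\eta$ gives

$$0<\phi<2,\qquad\eta=(1+\phi)w+2a_{\ell-1},\qquad\mu=2\eta\xi.$$

If $w\le\sqrt\mu/9$, these imply $\mu\le70\mu/81$, which is impossible. So initially

$$w>0,\qquad e\le\min\{w/2,\ 1/16\}.\tag{16}$$

*The iteration.* A Newton step gives

$$a_j'-a_j^*=2a_{j-1}(a'_{j-1}-a^*_{j-1})-(a_{j-1}-a^*_{j-1})^2,\qquad w'=\frac{w^2+a_\ell'}{2w}.$$

Under (16) we have $|a_j|\le1/4$. Hence $e'\le2e^2\le e/8$ and

$$w'\ge\frac{w^2-2e^2}{2w}\ge\frac w4.$$

So (16) persists. The variable $w$ stays positive and cannot converge to $-\varepsilon$, which proves (iii).

Finally, put a unit right-hand side in the linearization of $4(a_\ell-w^2)=0$ at the optimum. The chain equations fix all $a_j$, so $w$ changes by $1/(8\varepsilon)$. This proves (iv). □

For every block in $\mathcal R$, the smaller eigenvalue of $x^i(\mu)+s^i(\mu)$ exceeds $\sigma_2/(2p)$ [15, Theorem 3.4]. By (ii), this test separates $\mathcal R$ from $\mathcal T$ in our example as soon as $\mu<1/(100p^3)$. Part (iv) shows that the upper bound on $\beta_1$ sought in Remark 1 of [11] cannot be singly exponential in the input size.

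## 6. Conclusion and future studies

For primal and dual nondegenerate SOCO problems with known optimal partition, the worst-case threshold of the method of [11] has exponent $1$, $5/3$ or $2$ in the Lipschitz modulus, according to which parts of $\mathcal T$ are allowed. For the first and last classes, the dependence on $p$ and $\sigma$ is sharp as well.

We have not determined the optimal power of $p$ in the middle class or under strict complementarity. The breakdowns in Theorem 4.2(b) and (c) come from the multiplier update (9). It would be useful to know how far a safeguarded update can lower these two exponents.

## References

[1] F. Alizadeh and D. Goldfarb, *Second-order cone programming*, Math. Program., 95 (2003), pp. 3–51.

[2] J. F. Bonnans and H. Ramírez, *Perturbation analysis of second-order cone programming problems*, Math. Program., 104 (2005), pp. 205–227.

[3] Z. X. Chan and D. Sun, *Constraint nondegeneracy, strong regularity, and nonsingularity in semidefinite programming*, SIAM J. Optim., 19 (2008), pp. 370–396.

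[4] P. Deuflhard and G. Heindl, *Affine invariant convergence theorems for Newton's method and extensions to related methods*, SIAM J. Numer. Anal., 16 (1979), pp. 1–10.

[5] L. Ding and M. Udell, *A strict complementarity approach to error bound and sensitivity of solution of conic programs*, Optim. Lett., 17 (2023).

[6] R. Fletcher, *Practical Methods of Optimization*, 2nd ed., Wiley, 1987.

[7] C. Kanzow, I. Ferenczi, and M. Fukushima, *On the local convergence of semismooth Newton methods for linear and nonlinear second-order cone programs without strict complementarity*, SIAM J. Optim., 20 (2009), pp. 297–320.

[8] L. Kong, L. Tunçel, and N. Xiu, *Equivalent conditions for Jacobian nonsingularity in linear symmetric cone programming*, J. Optim. Theory Appl., 148 (2011), pp. 364–389.

[9] B. Kummer, *Lipschitzian inverse functions, directional derivatives, and applications in $C^{1,1}$ optimization*, J. Optim. Theory Appl., 70 (1991).

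[10] A. Mohammad-Nezhad, P. Sampourmahani, and T. Terlaky, *Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization*, arXiv:2611.07080, 2026.

[11] A. Mohammad-Nezhad and T. Terlaky, *Quadratic convergence to the optimal solution of second-order conic optimization without strict complementarity*, ISE Technical Report 17T-014, Lehigh University, version of July 4, 2018.

[12] A. Mohammad-Nezhad and T. Terlaky, *On the sensitivity of the optimal partition for parametric second-order conic optimization*, arXiv:1910.03684, 2019.

[13] M. V. Ramana, *An exact duality theory for semidefinite programming and its complexity implications*, Math. Program., 77 (1997), pp. 129–162.

[14] J. F. Sturm, *Error bounds for linear matrix inequalities*, SIAM J. Optim., 10 (2000), pp. 1228–1248.

[15] T. Terlaky and Z. Wang, *On the identification of the optimal partition of second order cone optimization problems*, SIAM J. Optim., 24 (2014), pp. 385–414.
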